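\documentclass[oneside,10pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{On the Sample Complexity of Compressed Counting\\ for All Aggregates of Many Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Counting (CC) estimates the $\alpha$th frequency moment, and hence the entropy, of a non-negative data stream from a few maximally skewed stable projections. Being linear, it also handles any single aggregate of $d$ streams that is fixed in advance. To be correct on \emph{all} aggregates at once, the known methods keep about $d$ counters per stream.

We determine the true cost. Fix $\alpha\in(0,1]$, an integer $m\ge1$, and an additive error $E$ with $\frac12\ln m<E<\frac12\ln(m+1)$. Assume that shared random bits are free, that there are at least $d$ items, and that the number of items and the frequencies are polynomial in $d$. To estimate the R\'enyi entropy of order $\alpha$ of every non-negative combination of $d$ separately sketched streams,
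\[
\widetilde\Theta\left(d^{\,1/(1+\alpha+\cdots+\alpha^{m-1})}\right)\ \text{bits per stream}
\]
are necessary and sufficient. The upper bound is a linear sketch, so deletions are allowed. For Shannon entropy, the total size $\widetilde\Theta(d^{1+1/m})$ is optimal among all data structures, including those built offline from all the streams together. For example, an error of $0.49$ in the base-2 entropy costs $\widetilde\Theta(d^2)$ bits, while an error of $0.51$ costs $\widetilde\Theta(d^{3/2})$. With a sufficiently large polylogarithmic budget per stream, the best error for Shannon entropy is $(\frac12+o(1))\ln\ln d$.
\end{abstract}

\section{Introduction}

Massive data seldom arrive as one stream. A network has many links, and a search engine has many servers and many days of logs. Each source is summarized on its own, and only later does an analyst decide which sources to combine. This paper asks how large the summaries must be if the entropy of every combination is to be recovered.

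There are $d\ge2$ streams over the items $[D]=\{1,\dots,D\}$. An update $(i,I)$ to stream $s$ adds the integer $I$, of either sign, to the frequency $a_s[i]$. As in the \emph{strict-Turnstile} model, we assume that $a_s\in\{0,\dots,M\}^D$ when queries are made. A \emph{query} is a weight vector $w\in[0,\infty)^d$ whose \emph{aggregate}
\[
a(w)=\sum_{s=1}^d w_sa_s
\]
is non-zero. The $\alpha$th frequency moment of a vector $x\ge0$ is $F_\alpha(x)=\sum_i x[i]^\alpha$. We call $F_1(x)$ its \emph{volume}, and we write $\Delta=1-\alpha$ throughout.

\subsection{Entropy}

The R\'enyi entropy of order $\alpha\in(0,1)$ and the Shannon entropy of $x$ are
\[
H_\alpha(x)=\frac1\Delta\ln\frac{F_\alpha(x)}{F_1(x)^\alpha},\qquad
H_1(x)=\sum_i\frac{x[i]}{F_1(x)}\ln\frac{F_1(x)}{x[i]}.
\]
The function $\alpha\mapsto H_\alpha(x)$ is continuous and non-increasing. One counter per stream gives the volume of every aggregate exactly. So for $\alpha<1$, an additive error $E$ in $H_\alpha$ is the same as a factor $e^{\Delta E}$ in $F_\alpha$.

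A \emph{summary} of $b$ bits is a randomized map from $(a_1,\dots,a_d)$ to $\{0,1\}^b$, together with an estimator that reads this string and a query. It has \emph{error $E$} if, on every input, with probability at least $2/3$, it estimates $H_\alpha(a(w))$ within $E$ for all queries $w$ simultaneously. It consists of \emph{separate sketches} if it has the form $(\sigma_1(a_1),\dots,\sigma_d(a_d))$, where the maps $\sigma_s$ may differ. Random bits are shared and are not counted, in both the upper and the lower bounds. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\ln(dDM)$.

\subsection{Sample Applications}

\subsubsection{Network Anomaly Detection}
A shift in the entropy of traffic is a common sign of an attack \cite{LCD}. If the attack enters through an unknown set of links, one has to search among $2^d$ aggregates. Such a search tends to find the aggregates on which a sketch fails, so a guarantee for each fixed aggregate is not enough.

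\subsubsection{Query Logs}
Entropy is used to measure the difficulty of Web search \cite{MC}. With one stream per period or per group of users, a weight vector describes a time decay or a reweighting of the population. A guarantee for all $w$ allows these to be chosen after seeing earlier answers.

\subsubsection{Mutual Information}
The normalized streams $p_s=a_s/F_1(a_s)$ are the rows of a channel with $d$ inputs. Under an input distribution $w$, its mutual information is $H_1(\sum_sw_sp_s)-\sum_sw_sH_1(p_s)$. So we are also asking how many bits describe a channel well enough to know its mutual information under every input distribution.

\subsection{Previous Algorithms}

The study of frequency moments goes back to \cite{AMS}. Stable projections were introduced in \cite{Indyk}, and the optimal space for $0<\alpha<2$ was found in \cite{KNW}. Entropy was reduced to moments near $\alpha=1$ in \cite{HNO}. Li \cite{LiCC} proposed CC, which exploits non-negativity through maximally skewed projections. In \cite{LiMin}, the starting point of our work, he showed that the minimum of very few projections is accurate when $\Delta$ is much smaller than the relative error allowed in $F_\alpha$. This is the regime of a large constant additive error in entropy. Later work obtained additive error $\epsilon$ from $O(1/\epsilon^2)$ projections \cite{LZ,CC} and shortened the counters for insertion-only streams \cite{JW}.

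All of these results concern one vector. They extend to all aggregates by a union bound over a net, at a cost of $\widetilde O(d)$ counters per stream and $\widetilde O(d^2)$ bits in total. We know of no smaller bound in the literature for any constant error. Merging counters in the usual way cannot do better. Let $a_s$ be the $s$th unit vector, and apply one projection with $k$ rows to all streams. By Carath\'eodory's theorem, the uniform mixture has the same projection as some mixture of at most $k+1$ streams. An estimator that sees only the merged counters therefore errs by at least $\frac12\ln\frac{d}{k+1}$ on one of the two.

The closest earlier results are quadratic lower bounds for related problems. Li, Wang and Woodruff \cite{LWW} proved that estimating the $\ell_p$ norms of all \emph{signed} combinations of $d$ vectors takes $\Omega(d^2)$ bits for $1\le p\le2$. Coverage functions, which correspond to $\alpha=0$, have accurate sketches of polynomial size \cite{BDF}. Chierichetti et al.\ \cite{CGK} recently showed that $\widetilde\Theta(d^2)$ bits is the right size at small constant error. The case $m=1$ of our Theorem \ref{thm:any} is a bound of this kind. Limits on adaptive queries to mergeable cardinality sketches are proved in \cite{CNS}.

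We show that for entropy the quadratic bound ends at error $\frac12\ln2$, and we find the exponent on every step of the staircase that follows. Several ingredients are borrowed. Exponential scaling followed by recovery of the large entries is a form of precision sampling \cite{AKO}, and the recovery uses Count-Min \cite{CM}. The passage from concave moments to maxima appears in \cite{ST,Cohen}. Hiding the relevant part of an input among exchangeable decoys is familiar from simultaneous communication \cite{AKLY}.

\section{The Proposed Algorithm and Main Theoretical Results}\label{sec:alg}

The idea is as follows. A union bound over the queries that involve $\ell$ streams needs about $\ell$ projections. However, a stream matters only in the projections where it is large, and the stream of rank $p$ in a query is large in roughly a $p^{-\alpha}$ fraction of them at most. If each stream remembers only its $N$ largest projections, then the streams with ranks between $p$ and $Np^\alpha$ can still be handled together. We cover all ranks by $m$ such groups, and pay $\frac12\ln m$ for not knowing how the groups overlap.

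\paragraph{The sketch.} The parameters are $\alpha\in(0,1)$, $N\ge1$, $\eta\in(0,1/20]$ and $\delta\in(0,1/3]$. Let $\LL=\{1,2,4,\dots,2^{\lceil\log_2d\rceil}\}$. For a large absolute constant $C$, put
\[
\kappa=\Big\lceil \frac{C}{\eta^{2}}\ln\frac d{\eta\delta}\Big\rceil,\quad K=2d\kappa,\quad
\mu=N\kappa\ln(2ed),\quad B=\Big\lceil\frac{4\mu}\eta\Big\rceil,\quad
h=\Big\lceil\log_2\frac{4dK|\LL|}\delta\Big\rceil .
\]
Let $r_{ij}$ be the positive $\alpha$-stable variables of CC, common to all streams. Let $\xi_{sj}$ be exponential variables of mean one, drawn afresh for each stream. All these variables are independent. Define
\[
V_{sj}=\frac1{\xi_{sj}}\sum_{i=1}^Dr_{ij}\,a_s[i],\qquad j=1,\dots,K .
\]
Stream $s$ stores its volume and $V_{s1},\dots,V_{s\kappa}$. For each $\ell\in\LL$ it also stores a Count-Min table of $(V_{s1},\dots,V_{s,\ell\kappa})$. The table has $h$ independent rows. Each row hashes the indices $j\le\ell\kappa$ at random into $B$ buckets and keeps the sum of the $V_{sj}$ in each bucket.

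Every counter is a linear function of $a_s$ with non-negative coefficients, so it can be maintained under updates. The number of counters per stream is
\begin{equation}\label{eq:k}
k=1+\kappa+|\LL|hB=O\Big(N\eta^{-3}\ln^4\frac d{\eta\delta}\Big).
\end{equation}
Let $\hat V^{(\ell)}_{sj}$ be the \emph{minimum} of the $h$ buckets that contain $j$ in table $\ell$. Let $\hat u_s$ be the $\alpha$th power of the $\lceil\kappa/2\rceil$th smallest of $V_{s1},\dots,V_{s\kappa}$. It estimates $u_s=F_\alpha(a_s)$.

\paragraph{The estimator for one group.} Given a query $w$, set to zero the weights of empty streams, and let $T$ be the support of $w$. Let $\ell$ be the least element of $\LL$ with $\ell\ge|T|$. Put
\[
\Lambda=\frac\ell N\max_{s\in T}w_s^\alpha\hat u_s,\qquad
\hat G(y)=\frac1{\ell\kappa}\,\#\Big\{j\le\ell\kappa:\ \max_{s\in T}w_s\hat V^{(\ell)}_{sj}\le y^{1/\alpha}\Big\}.
\]
Let $y_*$ be the first of $\Lambda,2\Lambda,4\Lambda,\dots$ with $\hat G(y_*)\ge\frac12$, and return $\hat F(w)=-y_*\ln\hat G(y_*)$.

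\paragraph{The estimator with $m$ groups.} Define
\[
\gamma_m(\alpha)=\frac1{1+\alpha+\cdots+\alpha^{m-1}},\qquad N=d^{\gamma_m(\alpha)},\qquad n_0=1,\quad n_t=Nn_{t-1}^\alpha ,
\]
so that $n_m=d$. Rank the streams in $T$ by decreasing $w_s^\alpha\hat u_s$. Group $1$ holds the ranks in $[1,n_1]$, and group $t\ge2$ holds the ranks in $(n_{t-1},n_t]$. Let $w^{(t)}$ be the restriction of $w$ to group $t$. Omitting empty groups, return
\begin{equation}\label{eq:est}
\hat H(w)=\frac1\Delta\ln\frac{\sum_t\hat F(w^{(t)})}{F_1(a(w))^\alpha}-\frac12\ln m .
\end{equation}
For $\alpha$ equal or very close to $1$, we run the algorithm at a slightly smaller order.

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1]$, let $m\ge1$ be an integer, and let $\epsilon,\delta\in(0,1/3]$. Put $\Delta_0=\epsilon/(28\ln^2(edD))$ and $\Delta_*=\max\{\Delta,\Delta_0\}$. There are separate linear sketches with
\[
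k=O\left(d^{\gamma_m(\alpha)}\Big(\frac m{\epsilon\Delta_*}\Big)^3\ln^4\frac{dm}{\epsilon\Delta_*\delta}\right)
\]
counters per stream, of $O\big(\alpha^{-1}\ln\frac{dDMm}{\epsilon\delta}\big)$ bits each, such that on every input, with probability at least $1-\delta$,
\[
|\hat H(w)-H_\alpha(a(w))|\le\tfrac12\ln m+\epsilon\qquad\text{for all queries }w .
\]
\end{theorem}

The next two theorems give matching lower bounds. Both hold even when all frequencies and all weights are $0$ or $1$.

\begin{theorem}\label{thm:any}
Let $\alpha\in(0,1]$, $m\ge1$, $\epsilon\in(0,1/3]$ and $D\ge d\ge6m^{m+4}/\epsilon$. Every summary with error $E\le\frac12\ln(m+1)-\epsilon$ has at least
\[
\frac{\epsilon^4}{648\,m^{14}}\;d^{1+1/m}-\log_2(2m^2)\quad\text{bits.}
\]
\end{theorem}

\begin{theorem}\label{thm:sep}
Fix $\alpha\in(0,1)$, $m\ge1$ and $E<\frac12\ln(m+1)$. If $D\ge d$, then separate sketches with error $E$ need $\Omega(d^{\gamma_m(\alpha)})$ bits for some stream, as $d\to\infty$.
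\end{theorem}

Since $\gamma_m(1)=1/m$, the three theorems determine the size of separate sketches up to logarithmic factors for every fixed $\alpha\in(0,1]$ and every fixed $E>0$ such that $e^{2E}$ is not an integer, provided that $D\ge d$. For Shannon entropy they determine the size of arbitrary summaries as well. The first four steps are shown below, with logarithmic factors omitted.

\begin{center}
\begin{tabular}{lcccc}
\hline
Error in base-2 entropy & $(0,\,0.5)$ & $(0.5,\,0.79\ldots)$ & $(0.79\ldots,\,1)$ & $(1,\,1.16\ldots)$\\
\hline
$\alpha=1$, total bits & $d^2$ & $d^{3/2}$ & $d^{4/3}$ & $d^{5/4}$\\
$\alpha=1/2$, bits per stream & $d$ & $d^{2/3}$ & $d^{4/7}$ & $d^{8/15}$\\
\hline
\end{tabular}
\end{center}

As $m\to\infty$, the exponent $\gamma_m(\alpha)$ decreases to $\Delta$. For Shannon entropy the bounds remain tight when $m$ grows with $d$.

\begin{corollary}\label{cor:curve}
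For each $c\ge1$ there is a $C'$ with the following property. Suppose that $d$ is large, $d\le D\le d^c$, $1\le M\le d^c$ and $(\ln d)^{C'}\le b\le d$. Then the least error for Shannon entropy among summaries of $db$ bits is $\frac12\ln\frac{\ln d}{\ln b}+O(1)$. It is attained, up to the $O(1)$ term, by separate linear sketches of $b$ bits each.
\end{corollary}

The staircase is caused by streams of very different volumes. Without them, small sketches give arbitrarily small error.

\begin{corollary}\label{cor:bal}
Let $\rho\ge1$ and $\epsilon,\delta\in(0,1/3]$. With $\rho\cdot\mathrm{poly}(1/\epsilon,\ln(dD/\delta))$ counters per stream, and with probability at least $1-\delta$, Shannon entropy can be estimated within $\epsilon$ simultaneously for all queries whose non-zero volumes $w_sF_1(a_s)$ lie within a factor $\rho$ of each other. For streams of equal volume, this covers all non-empty subsets with $\rho=1$.
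\end{corollary}

\section{Preparation for the Proofs of the Main Results}

In this section $\alpha\in(0,1)$, the input is fixed, and $F(w)=F_\alpha(a(w))$. Subadditivity and concavity of $z\mapsto z^\alpha$, applied to each coordinate, give
\begin{equation}\label{eq:split}
F_\alpha\Big(\sum_{t=1}^nx_t\Big)\le\sum_{t=1}^nF_\alpha(x_t)\le n^\Delta F_\alpha\Big(\sum_{t=1}^nx_t\Big)\qquad\text{for }x_1,\dots,x_n\ge0 .
\end{equation}

\subsection{Maximally Skewed Stable Projections}

The only property of $r_{ij}$ that we use is $\EE e^{-\lambda r_{ij}}=e^{-\lambda^\alpha}$ for $\lambda\ge0$. By Kanter's formula \cite{Kanter}, these are the variables generated in \cite{LiMin}. Put $Z_j(w)=\max_sw_sV_{sj}$. Conditioning on the $r_{ij}$ and using the independence of the $\xi_{sj}$, we get
\begin{equation}\label{eq:law}
\PP\big(Z_j(w)\le y^{1/\alpha}\big)=\EE\exp\Big(-y^{-1/\alpha}\sum_ir_{ij}\,a(w)[i]\Big)=e^{-F(w)/y}.
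\end{equation}
So the moment of an aggregate is determined by a maximum over its streams.

\subsection{The Empirical Distribution Function}

Let $G_{w,\ell}(y)$ be the fraction of indices $j\le\ell\kappa$ with $Z_j(w)\le y^{1/\alpha}$.

\begin{lemma}\label{lem:vc}
With probability at least $1-\delta/4$, we have $|G_{w,\ell}(y)-e^{-F(w)/y}|\le\eta$ for all $\ell\in\LL$, all $y>0$ and all queries $w$ with at most $\ell$ non-zero entries.
\end{lemma}

\noindent\textbf{Proof.} We use the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}. If a class of sets has at most $S$ traces on any $n$ points, then the empirical measure of $n$ i.i.d.\ points is within $\eta$ of the true measure on the whole class, except with probability $8Se^{-n\eta^2/32}$.

The vectors $(V_{1j},\dots,V_{dj})$ are i.i.d.\ over $j$. Each event $Z_j(w)\le y^{1/\alpha}$ is an intersection of at most $\ell$ half-spaces of the form $\{v_s\le\theta\}$. With $n=\ell\kappa\le K$ we may therefore take $S=(d(K+1))^\ell$. By \eqref{eq:law}, the failure probability is at most
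\[
\sum_{\ell\in\LL}8\exp\Big(\ell\big[\ln(d(K+1))-\kappa\eta^2/32\big]\Big),
\]
which is at most $\delta/4$ when $C$ is large. $\Box$

\subsection{The Sample Minimum and Finite Precision}

\begin{lemma}\label{lem:cm}
With probability at least $1-\delta/2$, for all $s$, all $\ell\in\LL$ and all $j\le\ell\kappa$,
\[
V_{sj}\le\hat V^{(\ell)}_{sj}\le V_{sj}+\eta\,(\ell u_s/N)^{1/\alpha}.
\]
\end{lemma}

\noindent\textbf{Proof.} The first inequality holds because all the $V_{sj}$ are non-negative. For the second, fix $\ell$ and a non-empty stream $s$. Let $\theta=(\ell u_s/N)^{1/\alpha}$ and $W_j=\min\{1,V_{sj}/\theta\}$. For $0<x\le1$, \eqref{eq:law} gives $\PP(V_{sj}>x\theta)\le(N/\ell)x^{-\alpha}\le N/(\ell x)$. Since $N/\ell\ge1/(2d)$,
\[
\EE W_j\le\int_0^1\min\Big\{1,\frac N{\ell x}\Big\}\,dx\le\frac N\ell\ln(2ed).
\]
Thus $\sum_{j\le\ell\kappa}W_j$ has mean at most $\mu$. By the Chernoff bound it exceeds $2\mu$ with probability at most $e^{-\mu/3}$. As $\mu\ge\kappa$, these probabilities sum to at most $\delta/4$ over all $s$ and $\ell$.

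Now condition on values with $\sum_jW_j\le2\mu$. If a bucket overestimates $V_{sj}$ by more than $\eta\theta$, then the $W_{j'}$ of the other indices in that bucket sum to at least $\eta$. By Markov's inequality, this has probability at most $2\mu/(B\eta)\le\frac12$ over the hashing. All $h$ rows fail with probability at most $2^{-h}$. A union bound over $s,\ell,j$ costs a further $\delta/4$. $\Box$

\medskip
We next make the counters finite. Let $\Gamma=(8dDK/\delta)^{1/\alpha}$. Each coefficient $r_{ij}/\xi_{sj}$ has distribution function $\exp(-\tau^{-\alpha})$, so it lies outside $[1/\Gamma,\Gamma]$ with probability at most $2\Gamma^{-\alpha}$. Hence all coefficients lie in this interval, except with probability $\delta/4$.

The algorithm caps each coefficient at $\Gamma$ and rounds it up to a multiple of $\eta/\Gamma$. By non-negativity, on the event just described this multiplies every counter by a factor in $[1,1+\eta]$. In units of $\eta/\Gamma$, the final value of a counter is an integer between $0$ and $KDM(\Gamma^2/\eta+1)$. We maintain it modulo the next larger integer, which takes
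\begin{equation}\label{eq:bits}
O\big(\alpha^{-1}\ln(dDK/\delta)+\ln(M/\eta)\big)\ \text{bits.}
\end{equation}
From now on $\hat u_s$ and $\hat V^{(\ell)}_{sj}$ are computed from the rounded counters, while $V_{sj}$ keeps its exact value. The \emph{good event} is that all coefficients are in range and that the conclusions of Lemmas \ref{lem:vc} and \ref{lem:cm} hold for the exact values. It has probability at least $1-\delta$.

\subsection{The Error of One Group}

\begin{lemma}\label{lem:group}
On the good event, $u_s\le\hat u_s\le2u_s$ for all $s$. Moreover, every query $w$, with support $T$ among the non-empty streams, satisfies
\[
|\hat F(w)-F(w)|\le20\eta\max\Big\{F(w),\ \frac{|T|}N\max_{s\in T}w_s^\alpha u_s\Big\}.
\]
\end{lemma}

\noindent\textbf{Proof.} The first claim is trivial for an empty stream. Otherwise apply Lemma \ref{lem:vc} with $\ell=1$ at the sample median and just below it. Before rounding, this gives $e^{-u_s/\hat u_s}\in[0.45,0.55]$, so $\hat u_s/u_s\in[1.25,1.68]$. Rounding adds a factor in $[1,1.05]$.

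Write $F=F(w)$ and $f=\max_{s\in T}w_s^\alpha u_s$. Since $\ell<2|T|$, we have $\ell f/N\le\Lambda\le4|T|f/N$. By Lemma \ref{lem:cm},
\[
Z_j(w)\le\max_{s\in T}w_s\hat V^{(\ell)}_{sj}\le(1+\eta)\big(Z_j(w)+\eta\Lambda^{1/\alpha}\big).
\]
Let $y\ge\Lambda$. If $Z_j(w)\le(1-2\eta)y^{1/\alpha}$, then the right side is at most $y^{1/\alpha}$. As $(1-2\eta)^\alpha\ge1-2\eta$, it follows that
\[
G_{w,\ell}\big((1-2\eta)y\big)\le\hat G(y)\le G_{w,\ell}(y).
\]
For $x\ge0$ we have $e^{-x}-e^{-x/(1-2\eta)}\le xe^{-x}\cdot\frac{2\eta}{1-2\eta}\le\eta$. So Lemma \ref{lem:vc} gives
\[
|\hat G(y)-e^{-F/y}|\le2\eta\le0.1\qquad\text{for all }y\ge\Lambda .
\]
Both $\hat G(y_*)$ and $e^{-F/y_*}$ are therefore at least $0.4$. Taking logarithms, we get $|\hat F(w)-F|\le5\eta y_*$. If $y_*>\Lambda$, then $\hat G(y_*/2)<\frac12$, so $e^{-2F/y_*}<0.6$ and $y_*<4F$. Hence $y_*\le\max\{\Lambda,4F\}$, and the lemma follows. $\Box$

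\medskip
The last lemma lets us pass to $\alpha=1$. Bounds of this type are due to \cite{HNO}; a proof is given in Appendix \ref{app:renyi}.

\begin{lemma}\label{lem:renyi}
If $0<\Delta\le1/(2\ln(eD))$, then $H_{1-\Delta}(x)\le H_1(x)+14\Delta\ln^2(eD)$ for all non-zero $x\in[0,\infty)^D$.
\end{lemma}

\section{Proofs of Theorems \ref{thm:upper}, \ref{thm:any} and \ref{thm:sep}}

\subsection{Proof of Theorem \ref{thm:upper}}

First suppose that $\Delta\ge\Delta_0$. Take $\eta=\epsilon\Delta/(160m)$ and assume the good event. Fix a query $w$ and put $F=F(w)$. Let $f_p$ be the value of $w_s^\alpha u_s$ for the stream of rank $p$. The ranking uses estimates within a factor $2$, so $f_{p'}\ge f_p/2$ whenever $p'\le p$. Applying \eqref{eq:split} to the first $p$ weighted streams gives $pf_p/2\le p^\Delta F$, that is,
\[
f_p\le2F/p^\alpha .
\]
Group $t$ has at most $n_t$ members, each of rank at least $n_{t-1}$. For this group, the second term of the maximum in Lemma \ref{lem:group} is at most
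\[
\frac{n_t}N\cdot\frac{2F}{n_{t-1}^\alpha}=2F .
\]
The first term is at most $F$. The lemma holds for all queries at once, so it does not matter that the groups depend on the sketch. We obtain $|\hat F(w^{(t)})-F(w^{(t)})|\le40\eta F$.

By \eqref{eq:split} again, $F\le\sum_tF(w^{(t)})\le m^\Delta F$. Since $40m\eta=\epsilon\Delta/4$,
\[
(1-\epsilon\Delta/4)\,F\le\sum_t\hat F(w^{(t)})\le(1+\epsilon\Delta/4)\,m^\Delta F .
\]
So \eqref{eq:est} has error at most $\frac12\ln m+\epsilon/2$. The size bounds follow from \eqref{eq:k} and \eqref{eq:bits}.

Now suppose that $\Delta<\Delta_0$, and run the algorithm at order $\alpha_0=1-\Delta_0$. By monotonicity and Lemma \ref{lem:renyi}, $0\le H_{\alpha_0}-H_\alpha\le\epsilon/2$, so the error is at most $\frac12\ln m+\epsilon$. Since $(1-\Delta_0)^m\le1/(1+m\Delta_0)$,
\[
\gamma_m(\alpha_0)=\frac{\Delta_0}{1-(1-\Delta_0)^m}\le\frac1m+\Delta_0\le\gamma_m(\alpha)+\Delta_0 .
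\]
As $d^{\Delta_0}\le e$, the size bounds still hold. $\Box$

\subsection{Proof of Theorem \ref{thm:any}}

We build $m+1$ levels of streams. A query selects one copy of the same set from each level. On almost any other input, the same query selects $m+1$ nearly disjoint sets.

\paragraph{The inputs.} Let $q=\lceil2m^3/\epsilon\rceil$ and $R=\lfloor(d/((m+1)q))^{1/m}\rfloor$. The assumption on $d$ gives $R\ge m$. The items are the pairs in $[R]^m\times\mathbb Z_q$. An input is given by tables
\[
g_t:[R]^t\times[R]^{m-t+1}\to\mathbb Z_q,\qquad t=1,\dots,m,
\]
each with $R^{m+1}$ entries. For $x,c\in[R]^m$ we abbreviate $g_t(x_1,\dots,x_t;c_t,\dots,c_m)$ to $g_t(x,c)$.

There is one stream for each level $j\in\{0,\dots,m\}$, each prefix $v\in[R]^j$, each suffix $(c_{j+1},\dots,c_m)\in[R]^{m-j}$ and each $z\in\mathbb Z_q$. It is the indicator vector of the set
\[
\Big\{\Big(x,\ z+\sum_{t>j}g_t(x,c)\Big):\ x\in[R]^m\text{ begins with }v\Big\}.
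\]
This is well defined, because for $t>j$ the value $g_t(x,c)$ does not involve $c_1,\dots,c_j$. We have used $(m+1)qR^m\le d$ streams and $qR^m\le D$ items. Any remaining streams are fixed and never queried.

\paragraph{The queries.} Fix $g$ and $c\in[R]^m$. For each $j$ and each $v\in[R]^j$, select the stream with suffix $(c_{j+1},\dots,c_m)$ and with $z=\sum_{t\le j}g_t(v,c)$. This value of $z$ depends on $x$ only through its prefix $v$. Call the resulting query $w(g,c)$.

Evaluate $w(g,c)$ on an input $g'$. For each $x$, level $j$ contributes one unit to the item $(x,z_j)$, where
\[
z_j=\sum_{t\le j}g_t(x,c)+\sum_{t>j}g'_t(x,c).
\]
If $g'=g$, then $z_0=\dots=z_m$. The aggregate is then uniform on $R^m$ items, and $H_\alpha=m\ln R$. In general, for $i<j$ we have $z_i=z_j$ exactly when
\begin{equation}\label{eq:coll}
\sum_{t=i+1}^j\big(g_t(x,c)-g'_t(x,c)\big)=0 .
\end{equation}
Call $g'$ \emph{far} from $g$ if, for every $i<j$, equation \eqref{eq:coll} holds for at most a $2/q$ fraction of the pairs $(x,c)$. In that case there is a $c$ for which $z_0,\dots,z_m$ are distinct for all but a $2m^2/q\le\epsilon/m$ fraction of the $x$. All values of $x$ carry the same mass. So on input $g'$, the chain rule for entropy gives
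\[
H_\alpha\ge H_1\ge m\ln R+(1-\epsilon/m)\ln(m+1)\ge m\ln R+\ln(m+1)-\epsilon .
\]
The two entropies differ by more than $2E$. Hence, if $g'$ is far from $g$, no single summary string is correct for both.

\paragraph{Counting.} Fix $g$ and $i<j$. Choose $g'$ uniformly at random, and condition on all of its tables except $g'_j$. Each entry of $g'_j$ is read by the same number of pairs $(x,c)$. The fraction of those pairs that satisfy \eqref{eq:coll} is a $[0,1]$-valued function of that entry alone, with mean $1/q$. By Hoeffding's inequality and a union bound over $i<j$,
\[
\PP(g'\text{ is not far from }g)\le m^2\exp(-2R^{m+1}/q^2).
\]
By averaging, we can fix the random bits so that the summary is correct on at least $2/3$ of the inputs. If it has $b$ bits, then some string is produced by, and is correct for, a set of inputs of density at least $\frac232^{-b}$. No member of this set is far from another. Therefore
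\[
b\ge2R^{m+1}/q^2-\log_2(2m^2).
\]
Since $R\ge m$, rounding $R$ down changed $R^{m+1}$ by a factor of at most $(1+1/m)^{m+1}\le4$. Thus $R^{m+1}\ge d^{1+1/m}/(4(m+1)^2q^2)$. Substituting $q\le3m^3/\epsilon$ and $m+1\le2m$ completes the proof. $\Box$

\subsection{Proof of Theorem \ref{thm:sep}}

We use $m+1$ levels again, and now pad every stream with decoys. A stream cannot tell its decoys from its real content, so it must spend bits on both. The streams of one level place their decoys on the same few items, where concavity makes them negligible in $F_\alpha$.

Let $q$ and $Q$ be large integer constants, to be chosen in this order, and let $N$ be a large integer. In this proof we define
\[
n_0=1,\qquad R_0=N,\qquad n_{j+1}=n_jR_j,\qquad R_j=\lceil QNn_j^{-\Delta}\rceil\quad(1\le j<m).
\]
Since $n_j\ge N$ for $j\ge1$, we have $R_j\le N$ when $N$ is large. By induction, $n_j=\Theta(N^{1+\alpha+\dots+\alpha^{j-1}})$ for $j\ge1$. Also,
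\begin{equation}\label{eq:growth}
n_{j+1}\ge QNn_j^\alpha\qquad(1\le j<m).
\end{equation}

\paragraph{Step 1: a random input.} Take an ordered \emph{real tree} of depth $m$ in which each node of depth $j$ has $R_j$ children. It has $n_j$ nodes of depth $j$. Give every node $v$ other than the root an independent uniform label $g(v)\in[q]$.

For each $1\le j<m$, add $N-R_j$ \emph{decoy trees of level $j$}. Each has the shape of a subtree rooted at depth $j+1$, and so has $n_m/n_{j+1}$ leaves. There are at most $mn_m$ leaves altogether, real and decoy. Name them by a uniformly random bijection $\Pi$ onto an initial segment of the integers. An item is a pair consisting of a name and a word in $[q]^m$.

There is one stream $(v,z)$ for each real node $v$, of any depth $j$, and each word $z\in[q]^j$. If $j=m$, the stream holds the single item $(\Pi(v),z)$. If $j<m$, it consists of $N$ \emph{blocks}:
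\begin{itemize}
\item the $R_j$ subtrees rooted at the children of $v$, with their labels $g$;
\item the $N-R_j$ decoy trees of level $j$, with uniform labels on all nodes, drawn independently for this stream.
\end{itemize}
For each leaf $x$ of each block, the stream holds the item $(\Pi(x),zz')$. Here $z'$ lists the $m-j$ labels on the path from the root of the block to $x$.

The numbers of streams and of items are at most $(m+1)q^mn_m$. We may therefore take $N=\Theta(d^{\gamma_m(\alpha)})$ so that both are at most $d$.

\paragraph{Step 2: the query.} Let $w(g)$ select, for every real node $v$, the stream $(v,z)$ in which $z$ lists the labels $g$ on the path from the root to $v$.

Consider an input with real labels $g'$. Suppose that the path to a real leaf carries the labels $g_1,\dots,g_m$ under $g$ and $g'_1,\dots,g'_m$ under $g'$. Then the aggregate has $m+1$ units with the name of this leaf, and their words are
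\[
g_1\cdots g_j\,g'_{j+1}\cdots g'_m,\qquad j=0,\dots,m .
\]
If $g'=g$, these words coincide. If $g_t\ne g'_t$ for every $t$, they are all distinct.

A decoy leaf of level $j$ receives $n_j$ units, spread over at most $q^m$ items. It contributes at most $q^mn_j^\alpha$ to $F_\alpha$. There are at most $Nn_m/n_{j+1}$ such leaves, so by \eqref{eq:growth} all decoys together contribute at most $mq^mn_m/Q$.

Let $\beta$ be the fraction of real leaves whose path has a node with $g(v)=g'(v)$. The volume of the aggregate is the same on all inputs. Hence $H_\alpha$ on an input with labels $g'$ exceeds $H_\alpha$ on an input with labels $g$ by at least
\begin{equation}\label{eq:gap}
\frac1\Delta\ln\frac{(1-\beta)(m+1)}{(m+1)^\alpha+mq^m/Q}.
\end{equation}
This tends to $\ln(m+1)$ as $\beta$ and $q^m/Q$ tend to $0$. Choose $q$, and then $Q$, so that \eqref{eq:gap} exceeds $2E$ whenever $\beta\le8m/\log_2q$.

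\paragraph{Step 3: the sketches reveal little.} Suppose that each sketch has at most $b$ bits, where $b\le N/(mq^m)$. Fix the random bits so that the random input is summarized correctly with probability at least $2/3$. Let $\sigma$ be the list of all sketches, and let $G_t$ be the list of real labels of depth $t$. Appendix \ref{app:info} proves that, with information measured in bits,
\begin{equation}\label{eq:info}
I(G_t;\sigma\mid\Pi)\le mq^mn_t\,\frac bN\le n_t\qquad(1\le t\le m).
\end{equation}
The labels are independent given $\Pi$. So the average of $I(g(v);\sigma\mid\Pi)$ over the $n_t$ nodes of depth $t$ is at most $1$.

\paragraph{Step 4: resampling.} Draw a second input, with real labels $g'$, independently from the conditional distribution given $(\Pi,\sigma)$. It has the same sketches and the same marginal distribution as the first input. So both are summarized correctly with probability at least $1/3$.

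The label $g'(v)$ is a guess for $g(v)$ based on $(\Pi,\sigma)$. Fano's inequality gives
\[
\PP\big(g'(v)=g(v)\big)\le\frac{I(g(v);\sigma\mid\Pi)+1}{\log_2q}.
\]
Averaging within each depth and summing over the $m$ depths, we get $\EE\beta\le2m/\log_2q$. Thus $\beta>8m/\log_2q$ with probability at most $1/4$.

As $1/3>1/4$, there are two correctly summarized inputs with the same sketches and with $\beta\le8m/\log_2q$. By Step 2, their entropies on the query $w(g)$ differ by more than $2E$. This is a contradiction. Hence $b>N/(mq^m)=\Omega(d^{\gamma_m(\alpha)})$. $\Box$

\subsection{Proofs of the Corollaries}

\paragraph{Corollary \ref{cor:curve}.} For the upper bound, apply Theorem \ref{thm:upper} with $\epsilon=\delta=1/4$ and $m=\lceil2\ln d/\ln b\rceil$. Then $d^{1/m}\le\sqrt b$. The other factors in the size are a fixed power of $\ln d$, which is at most $\sqrt b$ when $C'$ is large.

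For the lower bound, let $m=\lfloor\ln d/(2\ln b)\rfloor$. There is nothing to prove if $m=0$. Otherwise $d^{1/m}\ge b^2$ and $m\le\ln d$. For $C'\ge15$ and large $d$, Theorem \ref{thm:any} applies with $\epsilon=1/4$, and its bound exceeds $db$. So the error is greater than $\frac12\ln(m+1)-\frac14\ge\frac12\ln\frac{\ln d}{2\ln b}-\frac14$. $\Box$

\paragraph{Corollary \ref{cor:bal}.} Use a single group, with $\alpha=1-\Delta_0$, $N=e^2\rho$ and $\eta=\epsilon\Delta_0/80$. Every $x\ge0$ satisfies $F_1(x)^\alpha\le F_\alpha(x)\le D^{\Delta_0}F_1(x)^\alpha$, and $D^{\Delta_0}\le e$. So the numbers $f_s=w_s^\alpha u_s$, $s\in T$, lie within a factor $e\rho$ of each other. By \eqref{eq:split},
\[
|T|\max_sf_s\le e\rho\sum_sf_s\le e\rho\,d^{\Delta_0}F(w)\le NF(w).
\]
Lemma \ref{lem:group} now gives relative error at most $\epsilon\Delta_0/4$ in $F(w)$, and hence error at most $\epsilon/2$ in $H_\alpha$. Lemma \ref{lem:renyi} adds at most $\epsilon/2$. $\Box$

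\section{Conclusion}

Merged CC counters need about $d$ projections per stream to answer all aggregates of $d$ streams within a constant error. If each stream instead rescales its projections independently and keeps only the large ones, then $\widetilde O(d^{\gamma_m(\alpha)})$ counters give error $\frac12\ln m+\epsilon$ for fixed $m$ and $\epsilon$. Among separate sketches, this exponent cannot be improved until the error reaches $\frac12\ln(m+1)$. For Shannon entropy it cannot be improved by any data structure.

The same staircase governs mutual information under all input distributions. Lemma \ref{lem:group} estimates the entropy of each single row accurately, which gives the upper bound. In the proof of Theorem \ref{thm:any} the row entropies do not depend on the input, which gives the lower bound.

Several questions remain open. For $\alpha<1$ and summaries built from all streams jointly, our bounds $d^{1+1/m}$ and $d^{1+\gamma_m(\alpha)}$ differ when $m\ge2$. We have not treated $\alpha>1$, nor the threshold errors $E=\frac12\ln m$. We have also not optimized the logarithmic factors, the dependence on $\epsilon$, or the update time, which is $\widetilde O(d)$ for fixed parameters.

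\appendix

\section{Proof of Lemma \ref{lem:renyi}}\label{app:renyi}

Let $p=x/F_1(x)$. Draw $i$ from $p$, and put $Y=\ln(1/p[i])\ge0$ and $L=\ln D$. Then $\EE Y=H_1(x)$. Using $\ln z\le z-1$, and $e^t\le1+t+t^2e^t/2$ for $t\ge0$, we get
\[
H_{1-\Delta}(x)=\frac1\Delta\ln\EE e^{\Delta Y}\le H_1(x)+\frac\Delta2\,\EE\big[Y^2e^{\Delta Y}\big].
\]
The items with $p[i]<e^{-t}/D$ have total mass at most $e^{-t}$, so $\PP(Y>L+t)\le e^{-t}$. Since $\Delta\le\frac12$ and $\Delta L\le\frac12$,
\[
\EE\big[Y^2e^{\Delta Y}\big]\le e^{1/2}\int_0^\infty(L+t)^2e^{-t/2}\,dt=e^{1/2}(2L^2+8L+16)\le27(1+L)^2 .\qquad\Box
\]

\section{Proof of Equation (\ref{eq:info})}\label{app:info}

Let $G$ be the list of all real labels. We first bound what one sketch reveals about $G$.

Fix a stream $s$ whose node has depth $j<m$. For its $i$th block, let $\nu_i$ be the tuple of leaf names and let $X_i$ be the tuple of labels. Number the $R_j$ real blocks first. The $X_i$ are i.i.d.\ and independent of $\Pi$. The sequence $\nu=(\nu_1,\dots,\nu_N)$ is exchangeable, because $\Pi$ is uniform. The frequency vector, and hence the sketch $\sigma_s$, is a symmetric function of the $N$ pairs $(\nu_i,X_i)$. Exchanging blocks $i$ and $i+1$ therefore shows that
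\[
H(X_{i+1}\mid\sigma_s,\nu,X_{\le i})\le H(X_{i+1}\mid\sigma_s,\nu,X_{<i})=H(X_i\mid\sigma_s,\nu,X_{<i}).
\]
So the numbers $I(X_i;\sigma_s\mid\nu,X_{<i})$ are non-decreasing in $i$. They sum to at most $b$, and hence the first $R_j$ of them sum to at most $R_jb/N$. The sketch depends on $\Pi$ only through $\nu$, and on $G$ only through $X_1,\dots,X_{R_j}$. Thus
\begin{equation}\label{eq:one}
I(G;\sigma_s\mid\Pi)=I(X_1,\dots,X_{R_j};\sigma_s\mid\nu)\le R_jb/N .
\end{equation}

Now fix $t$. The labels $G_t$ are independent of $(\Pi,G_{>t})$. Given $(\Pi,G)$, the sketches are independent, since different streams have independent decoy labels. These two facts give, in turn,
\[
I(G_t;\sigma\mid\Pi)\le I(G_{\le t};\sigma\mid\Pi,G_{>t})\le\sum_sI(G_{\le t};\sigma_s\mid\Pi,G_{>t}).
\]
A stream of depth $j\ge t$ uses only real labels of depth greater than $t$, so its term is zero. For a stream of depth $j<t$, the term is at most $I(G;\sigma_s\mid\Pi)$ by the chain rule. There are $q^jn_j$ streams of depth $j$. By \eqref{eq:one}, the sum is at most
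\[
\sum_{j<t}q^jn_jR_j\frac bN=\sum_{j<t}q^jn_{j+1}\frac bN\le mq^mn_t\frac bN .\qquad\Box
\]

\end{document}
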